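# Mirrored Ranks Are Rigid: Recovering Fitness Values from Their Order in Federated Evolution Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

In EvoFed, a client describes its model update by the distances from its updated model to $N$ shared, mirrored Gaussian perturbations. It may also send only the ranks of these distances. We ask how much the ranks lose when $N$ is smaller than the model dimension. The order of $N$ independent values determines them to relative accuracy no better than $N^{-1/2}$. We show that EvoFed's ranking determines its fitness differences, including their scale, to accuracy of order $1/N$, however large the model is. The reason is that the ranking and the mirror pairing together form an expander. We prove matching bounds for rank messages with any number of levels, and we find the optimal exponent in every $\ell_p$ norm. The exponent for the model update varies continuously with the noise level and reaches $1$ at exactly one value. A shortest-path computation attains these rates. If the perturbations are not mirrored, or are normalized to equal length, no decoder beats $N^{-1/2}$.

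## 1 Introduction

Federated Learning (FL) trains a model on data that stays with the clients [2], and much of its cost lies in exchanging updates. EvoFed, proposed by Rahimi et al. [1], reduces this cost with Evolutionary Strategies (ES). All nodes generate the same population of perturbed models from a shared seed. Each client reports the fitness of each member, defined as minus its squared distance to the locally updated model.

ES methods often replace fitness values by their ranks [3, 4]. The supplementary experiments of [1] try this, both with the full ranking and with coarse ranks shared by neighboring members. This raises a question: **how accurately can the server reconstruct the update that the exact fitness values would have produced?** Accuracy matters when clients disagree, because their average update can be much smaller than their individual updates.

The classical answer is to replace each rank by the corresponding Gaussian quantile. This discards the size of the update, and sampling fluctuations leave a relative error of about $N^{-1/2}$ even when the size is known. The faster rates we know of need more population members than model parameters, which defeats the purpose of EvoFed.

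We show that two features of EvoFed remove this barrier. Its perturbations come in mirrored pairs, and its fitness is a distance, so the midpoint of each pair depends on the perturbation's length, which the server knows. These midpoints cancel in the usual update. In a ranking, they scatter the twins and lock the values in place.

**Contributions.** For $N$ at most the model dimension, we prove the following.

- With $B$ rank levels, a typical fitness difference is determined to within order $1/B$ of the fitness spread, all the way up to $B=N$. No decoder does better (Theorem 1).
- From the full ranking, the optimal relative error of the update is $N^{-1+|r|/2}$ up to logarithms, where $r$ is the correlation between the fitness values of twins (Theorem 2 and Corollary 1).
- Without either feature, the error is at least of order $N^{-1/2}$ (Theorem 3).
- To first order, the ranking uses the fewest bits possible for its mean absolute error (Proposition 1).

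## 2 Related Work

**Rank-Based Optimization.** Mirrored sampling [5] and rank weights [3, 4] are standard in ES. Tang et al. [6] prove convergence for a descent direction that is a linear combination of the perturbations with rank-dependent weights.

The closest work is by Pan, Xia and Chan [7]. They rank mirrored queries of a function with an *unknown* even part and describe the consistent gradients by difference constraints. When the even part is nearly constant, they recover the direction in $\mathbb R^d$ to angle $\varepsilon$ from $\tilde O(d+\sqrt{d/\varepsilon})$ queries. When it can be arbitrarily large, rankings have no minimax advantage over signs. Our even part is *known* and at least comparable to the signal, and its variation is what makes recovery possible. We also work with $N\le d$, where their guarantee does not apply.

**Permutation Codes and Ordinal Localization.** Permutation source codes [8] reconstruct a vector from its ordering. For independent Gaussian entries, their error is the fluctuation of the order statistics, which is $N^{-1/2}$ up to an iterated logarithm [9]. Frame permutation quantization [10] adds redundancy through a spanning frame and decodes by consistency. Massimino and Davenport [11] locate a point to accuracy $\varepsilon$ from $\tilde O(d/\varepsilon)$ independent distance comparisons, and Arias-Castro et al. [12] prove uniqueness for dense landmarks. Known offsets are also used to recover norms from one-bit measurements [13]. We know of no earlier rate faster than $N^{-1/2}$ for a ranking of $N\le d$ random points.

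**Expanders.** Our counting argument follows Pinsker [14], applied to a path plus a random matching, a close relative of the graph in [15]. Passing from sets to sign-changing functions by level sets follows Trevisan [16]. The doubling of variables in our decoder is standard for octagonal constraints [17].

## 3 Rank-Based Gradient Encoding

Fix one client and one round. Let $\theta\in\mathbb R^d$ be the shared model and $\theta'$ the locally updated model. Put $\Delta=\theta'-\theta$ and $R=\|\Delta\|>0$. The perturbations $\epsilon_1,\dots,\epsilon_n$ are standard Gaussian vectors, independent of each other and of $\Delta$. The population has $N=2n\le d$ members $\theta\pm\sigma\epsilon_i$, indexed by $a=i\pm$. The *twin* of $a$ is denoted $\bar a$.

With $v_i=\langle\epsilon_i,\Delta\rangle$, the fitness values are

$$
f_{i\pm}=-\|\theta\pm\sigma\epsilon_i-\theta'\|^2=-R^2-\sigma^2\|\epsilon_i\|^2\pm2\sigma v_i .
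$$

The update that EvoFed forms from them is

$$
U=\frac1{2N\sigma}\sum_{i=1}^n(f_{i+}-f_{i-})\,\epsilon_i=\frac1n\sum_{i=1}^n v_i\epsilon_i .
$$

Our targets are $v$ and $U$. Since $n<d$, every $v\in\mathbb R^n$ arises from some $\Delta$, so the dimension imposes no relation among the $v_i$. The results depend on

$$
S=\sqrt{R^2+\sigma^2d/2},\qquad \rho=\frac{R}{\sigma\sqrt{d/2}},\qquad r=\frac{1-\rho^2}{1+\rho^2}.
$$

Each fitness value has standard deviation $2\sigma S$, and twins have correlation $r$.

**Rank Messages.** Let $B$ divide $N$, and put $G=N/B$. The client sorts the members by increasing fitness and cuts the list into $B$ groups of size $G$. It sends the group label $\lambda(a)$ of each member. The case $B=N$ is the full ranking.

A vector $\hat v\in\mathbb R^n$ is *consistent* if the numbers $\hat f_{i\pm}=-\sigma^2\|\epsilon_i\|^2\pm2\sigma\hat v_i$ satisfy $\hat f_a\le\hat f_{a'}$ whenever $\lambda(a)<\lambda(a')$. The consistent vectors form a polyhedron $\mathcal C$ that contains $v$ and is defined without knowing $R$.

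**Rigidity.** Neighbors in the full ranking typically differ by about $1/N$ of the spread. A consistent error can therefore drop only that much from one member to the next. This alone allows slowly varying errors. However, an error that raises one member lowers its twin equally. Since twins are scattered through the ranking, a stretch of positive errors forces many scattered negative errors, and hence many drops. The ranking has room for these drops only if most errors are of order $1/N$.

## 4 Decoding the Ranks

### 4.1 Server-side Decoding and Aggregation

Put $c_{i\pm}=-\sigma^2\|\epsilon_i\|^2$. The server introduces one unknown $z_a$ per member. Whenever $\lambda(a')=\lambda(a)+1$, it imposes

$$
z_a-z_{a'}\le c_{a'}-c_a,\qquad z_{\bar a'}-z_{\bar a}\le c_{a'}-c_a. \tag{1}
$$

These difference constraints are satisfied by $z_{i\pm}=\pm2\sigma v_i$, so the Bellman–Ford algorithm finds a solution. Adding the two inequalities shows that $\hat v_i=(z_{i+}-z_{i-})/(4\sigma)$ is consistent. For the full ranking this takes $O(N^2)$ arithmetic operations, no more in order than generating the population.

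> **Algorithm 1: One round with decoded ranks** (client weights $b_j\ge0$ sum to one)
>
> 1. Every node generates $\epsilon_1,\dots,\epsilon_n$ from the shared seed.
> 2. Client $j$ trains locally and uploads its labels $\lambda_j$.
> 3. The server solves (1) for each client, obtaining $\hat v^{(j)}$.
> 4. The server broadcasts $\bar v=\sum_j b_j\hat v^{(j)}$.
> 5. Every node adds $\frac1n\sum_i\bar v_i\epsilon_i$ to its model.

### 4.2 Recovery Analysis

Upper bounds hold for every fixed $\Delta$ and all consistent vectors at once. Lower bounds use the *uniform prior*, under which $\Delta$ is uniform on the sphere of radius $R$. They apply to every *decoder*, meaning any randomized function of the message, the population, $\sigma$ and $R$.

**Theorem 1 (Typical error).** *For every $\rho_1>0$ and $\delta\in(0,1)$ there is a constant $A$ such that the following holds whenever $N\le d$ and $A/B\le\rho\le\rho_1$.*

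*(a) For every $\Delta$,*

$$
\mathbb E\,\sup_{\hat v\in\mathcal C}\ \frac1n\#\Big\{i:|\hat v_i-v_i|>\frac{AS}{B}\Big\}\le\delta .
$$

*(b) Under the uniform prior, every decoder satisfies*

$$
\mathbb E\,\frac1n\#\Big\{i:|\hat v_i-v_i|\le\frac{S}{AB}\Big\}\le\delta .
$$

Thus $B$-level ranks are as informative about a typical $v_i$ as a quantizer with step $S/B$. The overall error also depends on the few pairs whose members both lie in sparse tails of the ranking. Write $\|x\|_{(p)}=(\frac1n\sum_i|x_i|^p)^{1/p}$, with the maximum for $p=\infty$.

**Theorem 2 (Optimal exponents).** *Fix $0<\rho_0<\rho_1$. Suppose that $\rho\in[\rho_0,\rho_1]$ and $B=N\le d$, and put*

$$
\gamma_p=\min\Big\{1,\ \frac1p+\frac{1-|r|}{2}\Big\}.
$$

*Each statement below holds with probability $1-O(1/\log n)$, simultaneously for all $p\in[1,\infty]$. Constants depend only on $\rho_0,\rho_1$.*

*(a) For a given $\Delta$, all $\hat v\in\mathcal C$ satisfy $\|\hat v-v\|_{(p)}\le CR\,n^{-\gamma_p}\log^4n$.*

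*(b) Under the uniform prior, any given decoder satisfies $\|\hat v-v\|_{(p)}\ge cR\,n^{-\gamma_p}\log^{-4}n$.*

**Corollary 1 (Model update).** *In the setting of Theorem 2, with probability $1-O(1/\log n)$, every $\hat v\in\mathcal C$ gives an update $\hat U=\frac1n\sum_i\hat v_i\epsilon_i$ with*

$$
\|\hat U-U\|\le C\,\|U\|\,N^{-1+|r|/2}\log^4N .
$$

*Under the uniform prior, any given decoder has error at least $c\|U\|N^{-1+|r|/2}\log^{-4}N$ with probability $1-O(1/\log n)$.*

Suppose $M$ clients each have $\rho_j\in[\rho_0,\rho_1]$. By a union bound, Algorithm 1 reproduces the exact aggregate $\sum_jb_jU_j$ to within $C\sum_jb_j\|U_j\|N^{-1+|r_j|/2}\log^4N$, with probability $1-O(M/\log n)$. No similarity between the clients' directions is needed.

### 4.3 The Role of Mirroring and Length

**Theorem 3 (Both features are needed).** *Let $d\ge2n$ and $\sigma>0$. Use either of these populations:*

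1. *the $n$ members $\theta+\sigma\epsilon_i$, without twins;*
2. *the mirrored population, with every $\epsilon_i$ rescaled to length $\sqrt d$.*

*Under the uniform prior, every decoder of the full ranking satisfies, for all $\eta>0$,*

$$
\mathbb P\big(\|\hat v-v\|_{(1)}\le\eta R/\sqrt n\big)\le C\eta+Ce^{-cn},
$$

*with absolute constants.*

### 4.4 Communication Cost and Privacy

**Proposition 1.** *Given the mirrored population, at most $(eN)^{N/2}$ full rankings occur without ties. Conversely, for $n$ large and under the uniform prior, any $k$-bit code that achieves $\|\hat v-v\|_{(1)}\le\eta R$ with probability at least $1/2$ has $k\ge n\log_2(1/\eta)-Cn$.*

Theorem 2 gives $\eta=n^{-1+o(1)}$. The index of the ranking among the feasible ones therefore has optimal length up to a factor $1+o(1)$. Sending the permutation directly costs asymptotically twice as much.

Ranks have also been suggested as a way to keep objective values confidential [6]. In EvoFed they hide little from a server that holds the seed.

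## 5 Results and Discussions

The table gives relative errors from the full ranking. The last two rows are optimal up to logarithms.

| Population | Mean absolute error | Root mean square error |
|---|---|---|
| No twins | $\gtrsim N^{-1/2}$ | $\gtrsim N^{-1/2}$ |
| Mirrored, equal lengths | $\gtrsim N^{-1/2}$ | $\gtrsim N^{-1/2}$ |
| Mirrored Gaussian, $\rho=1/2$ or $2$ | $N^{-1}$ | $N^{-0.7}$ |
| Mirrored Gaussian, $\rho=1$ | $N^{-1}$ | $N^{-1}$ |

**Noise Level.** With exact fitness values, $U$ does not depend on $\sigma$. With ranks, the exponent $1-|r|/2$ exceeds $1/2$ for every fixed $\rho$, and it equals $1$ only at $\sigma=R\sqrt{2/d}$. This is also the scale chosen, for convenience, in the independent-comparison model of [11]. For larger $\sigma$, Theorem 1 gives a typical relative error of order $1/(B\rho)$.

**Scope.** The results concern scaling. The constants are not optimized, and we report no experiments. We recover $U$ and make no claim about the part of $\Delta$ outside the span of the population. The server needs each client's labels, so the results do not cover a server that sees only their sum.

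## 6 Conclusion

With mirrored Gaussian perturbations and a distance-based fitness, ranks determine fitness differences at the square of the classical rate, even when the population is far smaller than the model. Both features are necessary, and a shortest-path decoder attains the optimal exponents. The exact logarithmic factors in Theorem 2, and the regime in which $\rho$ grows with $N$, remain open.

## References

[1] M. M. Rahimi, H. I. Bhatti, Y. Park, H. Kousar, J. Moon. EvoFed: Leveraging evolutionary strategies for communication-efficient federated learning. arXiv:2311.07485, 2023.

[2] H. B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[3] T. Salimans et al. Evolution strategies as a scalable alternative to reinforcement learning. arXiv:1703.03864, 2017.

[4] D. Wierstra et al. Natural evolution strategies. JMLR, 2014.

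[5] D. Brockhoff et al. Mirrored sampling and sequential selection for evolution strategies. PPSN, 2010.

[6] Z. Tang, D. Rybin, T.-H. Chang. Zeroth-order optimization meets human feedback: Provable learning via ranking oracles. ICLR, 2024.

[7] Z. Pan, Y. Xia, C. S. Chan. When do rankings beat signs? Gradient direction recovery under even nuisance. arXiv:2611.26055, 2026.

[8] T. Berger, F. Jelinek, J. Wolf. Permutation codes for sources. IEEE Trans. Inf. Theory, 1972.

[9] S. Bobkov, M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. Mem. AMS, 2019.

[10] H. Q. Nguyen, V. K. Goyal, L. R. Varshney. Frame permutation quantization. arXiv:0909.1599.

[11] A. K. Massimino, M. A. Davenport. As you like it: Localization via paired comparisons. arXiv:1802.10489.

[12] E. Arias-Castro, C. Berenfeld, D. Kane. Theoretical foundations of ordinal multidimensional scaling, including internal and external unfolding. arXiv:2310.00211.

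[13] K. Knudson, R. Saab, R. Ward. One-bit compressive sensing with norm estimation. IEEE Trans. Inf. Theory, 2016.

[14] M. Pinsker. On the complexity of a concentrator. International Teletraffic Congress, 1973.

[15] B. Bollobás, F. Chung. The diameter of a cycle plus a random matching. SIAM J. Discrete Math., 1988.

[16] L. Trevisan. Max cut and the smallest eigenvalue. SIAM J. Comput., 2012.

[17] A. Miné. The octagon abstract domain. Higher-Order Symb. Comput., 2006.

[18] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist., 2000.

[19] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces I, 2001.

# Supplementary Materials

## A Standardized Fitness

Constants $c,C>0$ may change from line to line and depend only on the fixed parameters of the statement being proved. We may assume that $n$ is large. In Theorem 1 this follows from $2n\ge B\ge A/\rho_1$.

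We use two standard bounds. First, $\mathbb P(|\chi_k^2-k|\ge2\sqrt{kx}+2x)\le2e^{-x}$ [18]. Second, the singular values of a standard Gaussian $n\times d$ matrix lie within $\sqrt n+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ [19]. Let $\Phi$ have rows $\epsilon_i$. Since $d\ge2n$, with probability $1-Ce^{-cn}$,

$$
\text{all singular values of }\Phi\text{ lie in }[\sqrt d/5,\ 2\sqrt d]. \tag{2}
$$

Put $u=\Delta/R$, $Y_i=\langle\epsilon_i,u\rangle$ and $Q_i=(d-\|\epsilon_i\|^2)/\sqrt{2d}$. Let $\beta=R/S$ and $\alpha=\sqrt{1-\beta^2}$, so that $\rho=\beta/\alpha$ and $r=\alpha^2-\beta^2$. The standardized values

$$
X_{i\pm}=\frac{f_{i\pm}+R^2+\sigma^2d}{2\sigma S}=\alpha Q_i\pm\beta Y_i
$$

have mean zero and variance one. The pairs $\mathbf X_i=(X_{i+},X_{i-})$ are independent and identically distributed.

For an estimate $\hat v$, put $h_i=(\hat v_i-v_i)/S$ and $h_{i\pm}=\pm h_i$. Consistency says that

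$$
\lambda(a)<\lambda(a')\quad\Longrightarrow\quad h_a\le h_{a'}+X_{a'}-X_a. \tag{3}
$$

**Lemma 1.** *Let $\varphi$ be the standard normal density and fix $K_0\ge4$. For large $n$:*

1. *The density of $(Q_i,Y_i)$ is within a factor $2$ of $\varphi(q)\varphi(y)$ for $|q|,|y|\le K_0\sqrt{\log n}$.*
2. *Every event about $(Q_i,Y_i)$ has probability at most $n^{-4}$ plus twice its standard Gaussian probability.*
3. *Each $X_a$ has density at most $C/\alpha$.*

**Proof.** Given $Y_i=y$, we have $Q_i=(d-y^2-W)/\sqrt{2d}$ with $W\sim\chi^2_k$ and $k=d-1$. By Stirling's formula, $(W-k)/\sqrt{2k}$ has a uniformly bounded density. For $|x|\le\sqrt k/4$, this density equals $\varphi(x)\exp\big(O((1+|x|^3)/\sqrt k)\big)$. The boundedness gives part 3, and the expansion gives part 1 because $d\ge2n$. The chi-square and Gaussian tail bounds give $\mathbb P(\max(|Q_i|,|Y_i|)>4\sqrt{\log n})\le n^{-4}$, which gives part 2. ∎

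The density of $\mathbf X_i$ at $(x,x')$ is $1/(2\alpha\beta)$ times the density of $(Q_i,Y_i)$ at $\big(\frac{x+x'}{2\alpha},\frac{x-x'}{2\beta}\big)$. For $\rho\in[\rho_0,\rho_1]$ and $|x|,|x'|\le3\sqrt{\log n}$, it is therefore within a factor $2$ of the standard bivariate normal density with correlation $r$.

## B Expansion and Rigidity

Let $\pi$ be a perfect matching of $\{1,\dots,2m\}$. For a set $T$ disjoint from $\pi T$, define

$$
\partial T=\#\{k<2m:k\in T,\ k+1\notin T\}+\#\{k<2m:k\notin\pi T,\ k+1\in\pi T\}.
$$

Put $c_0=10^{-3}$. We call $\pi$ *expanding* if $\partial T\ge c_0|T|$ for every such $T$.

**Lemma 2.** *A uniform perfect matching is expanding with probability $1-O(1/m)$.*

**Proof.** For disjoint sets $T,T'$ of size $k\le m$,

$$
\mathbb P(\pi T=T')=\prod_{l=0}^{k-1}\frac{k-l}{2(m-l)-1}
\le\Big(\frac{k}{2m}\Big)^k\prod_{j=1}^k\frac{2j}{2j-1}\le2\sqrt k\Big(\frac{k}{2m}\Big)^k .
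$$

We count the pairs $(T,\pi T)$ that could violate expansion. If $\partial T=0$, then $T$ is the final segment and $\pi T$ the initial segment of length $k$, so there is one pair.

If $1\le\partial T<c_0k$, then $k>1000$, and each set consists of at most $\partial T+1\le2c_0k$ runs of consecutive integers. Each set is thus specified by at most $4c_0k$ of the $2m+1$ cut positions. With $x=2m/k\ge2$, the number of pairs is at most $(ex/(2c_0))^{8c_0k}\le x^{k/2}$.

The failure probability is therefore at most

$$
\sum_{k=1}^m2\sqrt k\Big(\frac k{2m}\Big)^k+\sum_{1000<k\le m}2\sqrt k\Big(\frac k{2m}\Big)^{k/2}.
$$

Keep one factor $k/(2m)$ in each term and bound the others by $1/2$. The total is $O(1/m)$. ∎

**Lemma 3.** *Take $m$ pairs whose values $x_1<\dots<x_{2m}$ lie in an interval $I$, and suppose that their twin matching is expanding. In this lemma, $h_k$ denotes the error of a consistent vector at $x_k$.*

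*(a) $\sum_k\min(|h_k|,|I|)\le6000\,G|I|$.*

*(b) For the full ranking, $\max_k|h_k|\le Cg\log(2m)$, where $g=\max_k(x_{k+1}-x_k)$.*

**Proof.** (a) Clip $h_k$ to $[-|I|,|I|]$ and call the result $\tilde h_k$. For $t>0$, the set $T_t=\{k:\tilde h_k>t\}$ has $\pi T_t=\{k:\tilde h_k<-t\}$. Thus $\partial T_t$ counts the downward crossings of the levels $t$ and $-t$. Integrating over $t$ gives

$$
\sum_k|\tilde h_k|=2\int_0^\infty|T_t|\,dt\le\frac2{c_0}\int_0^\infty\partial T_t\,dt=\frac2{c_0}\sum_k(\tilde h_k-\tilde h_{k+1})_+ .
$$

Let $\tilde x_k$ be $x_k+h_k$ clipped to the interval of length $3|I|$ concentric with $I$. Then $\tilde h_k$ is also the clipping of $\tilde x_k-x_k$, so

$$
(\tilde h_k-\tilde h_{k+1})_+\le(\tilde x_k-\tilde x_{k+1})_++(x_{k+1}-x_k).
$$

By consistency, the first term on the right vanishes unless $k$ and $k+1$ are in the same group. Each group contributes at most $G-1$ such terms, each bounded by the range of $\tilde x$ on that group. These ranges have disjoint interiors and total length at most $3|I|$. Hence $\sum_k(\tilde h_k-\tilde h_{k+1})_+\le3(G-1)|I|+|I|\le3G|I|$.

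(b) Now put $T_t=\{k:h_k>t\}$ and take $t\ge g$. By (3), $h_{k+1}\ge h_k-g$. A crossing counted by the first term of $\partial T_t$ therefore gives $k+1\in T_{t-g}\setminus T_t$. One counted by the second term gives $k\in\pi T_{t-g}\setminus\pi T_t$. It follows that

$$
2(|T_{t-g}|-|T_t|)\ge\partial T_t\ge c_0|T_t|.
$$

So $|T_{jg}|\le m(1+c_0/2)^{-j}$, and this set is empty for some $j\le C\log(2m)$. Antisymmetry gives the bound on $|h_k|$. ∎

**Marking.** Suppose that the density $\psi$ of $\mathbf X_i$ is at least $\kappa/|I|^2$ on $I\times I$. Mark each pair in this square independently with probability $\kappa/(|I|^2\psi(\mathbf X_i))$. The number $m$ of marked pairs is $\mathrm{Bin}(n,\kappa)$. Given $m$, the $2m$ marked values are independent and uniform on $I$, so their matching is uniform. Since $\mathbb E[1/(m+1)]\le1/(n\kappa)$, Lemma 2 gives

$$
\mathbb P(\text{the marked matching is not expanding})\le C/(n\kappa). \tag{4}
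$$

Marks are used only in the analysis.

## C Upper Bounds

### C.1 Proof of Theorem 1(a)

Put $L=\sqrt{2/\delta}$. By Chebyshev's inequality, the expected number of $i$ with $|X_{i+}|>L$ is at most $\delta n/2$.

Cover $[-L,L]$ by at most $3L/\beta$ intervals of length $\beta$ contained in $[-L,L+1]$, and fix one such interval $I$. On $I\times I$ we have $|y|\le1/2$ and $|q|\le(L+1)/\alpha$. Since $\alpha\ge c$, Lemma 1 allows marking with $\kappa=c\beta$.

Let $K$ be a large constant; the constants $c,C$ below do not depend on it. Take $A$ large enough that $\beta B\ge2K^2$. Split $I$ into $J=\lfloor\beta B/K\rfloor\ge K$ cells of equal length $\omega\in[K/B,2K/B]$, and put $\tau=K\omega\le\beta$. For a given $\hat v\in\mathcal C$, call a cell *good* if it contains at least $G$ marked values with $|h|\le\tau$.

**Few cells are not good.** The number of marked values $X_{i+}$ in a cell is binomial with mean $cn\omega\ge cKG/2$. By Chebyshev's inequality, the cell contains fewer than $2G$ marked values with probability at most $C/K$.

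If the marked matching is expanding, Lemma 3(a) shows that at most $6000G\beta/\tau=6000GJ/K$ marked values have $|h|>\tau$. Hence at most $6000J/K$ cells contain $2G$ or more marked values and still fail to be good. This holds for every $\hat v\in\mathcal C$.

Call a cell *exposed* if it is an end cell or has a neighbor that is not good. Let $Z$ be the maximum number of exposed cells over $\hat v\in\mathcal C$. By the two bounds above and (4),

$$
\mathbb EZ\le2+CJ/K+CJ/(n\beta)\le CJ/K .
$$

**Errors outside exposed cells are small.** Suppose that $X_a$ lies in a cell that is not exposed. The next cell contains $G$ members with $|h|\le\tau$. They cannot all be in the group of $a$, so one of them has a larger label. Then (3) gives $h_a\le\tau+2\omega$. The previous cell gives the matching lower bound, so $|h_a|\le2K(K+2)/B$.

**Exposed cells contain few members.** Let $n_j$ count the values $X_{i+}$ in cell $j$. Their density is bounded and $n\omega\ge1$, so $\mathbb En_j^2\le C(n\omega)^2$. By Cauchy–Schwarz, the expected maximum number of these values in exposed cells is at most

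$$
\mathbb E\Big(Z\sum_jn_j^2\Big)^{1/2}\le\Big(\frac{CJ}{K}\cdot CJ(n\omega)^2\Big)^{1/2}\le\frac{Cn\beta}{\sqrt K}.
$$

Summing over the intervals gives $CLn/\sqrt K$, which is at most $\delta n/2$ for large $K$. Taking $A\ge2K(K+2)$ completes the proof. ∎

### C.2 Proof of Theorem 2(a)

Put $\nu=(1+|r|)/2=\max(\alpha^2,\beta^2)$, and let $r_1<1$ bound $|r|$ on $[\rho_0,\rho_1]$. Define $t_0=2/(1-r_1)$, and define $t_*$ by $e^{t_*^2/(2\nu)}=n\log n$. Let $H(t)$ be the supremum of $|h_a|$ over $\hat v\in\mathcal C$ and members with $|X_a|\le t$, taken as zero if there are none.

**The center.** Apply marking to $I=[-t_0-1,t_0+1]$, with $\kappa\ge c$. With probability $1-O(1/n)$, the marked matching is expanding and every subinterval of $I$ of length $C\log n/n$ contains a marked value. Lemma 3(b) bounds the marked errors. Applying (3) to the nearest marked values on both sides then gives

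$$
H(t_0)\le C\log^2n/n .
$$

**The tails.** Put $w(x)=Ke^{x^2/2}\log n/n$. Since $\nu\le1-c$, we have $w(x)\le n^{-c}$ for $|x|\le t_*+1$. In this range, $w$ changes by a factor $1+o(1)$ over distances of order $w(x)$.

Under the bivariate normal law, the second coordinate given that the first equals $x$ is $\mathcal N(rx,1-r^2)$. By Lemma 1, the rectangle

$$
[x,\,x+w(x)]\times[rx-\tfrac12,\,rx+\tfrac12]
$$

therefore has probability at least $cK\log n/n$. Choose $K$ so that $cK\ge3$. With probability $1-O(1/n)$, every such rectangle with $x\in\frac1n\mathbb Z$ and $|x|\le t_*+1$ contains a pair.

Let $|X_a|\le t$, where $t_0\le t\le t_*$. Use one grid point in $(X_a,X_a+1/n]$ and one in $[X_a-3w(X_a),X_a-2w(X_a)]$. Their rectangles supply members on both sides of $X_a$, within distance $3w(t)$. The twins of these members have absolute value at most $r_1t+1\le t-1$. Twins have opposite errors, so (3) gives

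$$
H(t)\le H(t-1)+3w(t).
$$

On iterating, the added terms decrease geometrically. Hence

$$
H(t)\le Ce^{t^2/2}\log^2n/n\qquad(0\le t\le t_*). \tag{5}
$$

**Summing the errors.** Put $D_i=\min(|X_{i+}|,|X_{i-}|)$, so that $|h_i|\le H(D_i)$. Since $D_i\le\max(\alpha|Q_i|,\beta|Y_i|)$, Lemma 1 gives $\mathbb P(D_i>t)\le Ce^{-t^2/(2\nu)}$ for $t\le t_*$.

Thus $V_i=e^{D_i^2/(2\nu)}$ satisfies $\mathbb P(V_i>x)\le C/x$ for $1\le x\le n\log n$, and $\mathbb E[V_i\mathbf 1\{D_i\le t_*\}]\le C\log n$. By a union bound and Markov's inequality, with probability $1-O(1/\log n)$ all $D_i\le t_*$ and $\sum_iV_i\le n\log^2n$. Then (5) gives

$$
\|h\|_{(1/\nu)}\le\frac{C\log^2n}{n}\Big(\frac1n\sum_iV_i\Big)^{\nu}\le\frac{C\log^4n}{n}.
$$

Finally, $\|h\|_{(p)}\le n^{(\nu-1/p)_+}\|h\|_{(1/\nu)}$. The claim follows because $\gamma_p=1-(\nu-1/p)_+$ and $S\le CR$. ∎

## D Lower Bounds

Throughout this section $\Delta$ has the uniform prior. Given $\Delta$, the pairs have the law described in Section A. Put $s_i=v_i/S=\beta Y_i$.

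Let $\mathcal I_i$ be the event that the message is unchanged when $s_i$ moves by at most $\ell$, with the population and all other $s_j$ fixed. For $\mathcal A\subset\mathbb R^2$, let $\mathcal A^\ell$ be its $\ell$-neighborhood in the maximum norm.

**Lemma 4.** *For $0<\ell\le\beta/2$, $\tau>0$, every Borel set $\mathcal A$ and every decoder,*

$$
\mathbb P(\mathcal I_i,\ \mathbf X_i\in\mathcal A,\ |h_i|\le\tau)\le\frac{C\tau}{\ell}\,\mathbb P(\mathbf X_i\in\mathcal A^\ell)+Ce^{-cn}.
$$

**Proof.** Condition on the population, the decoder's randomness and all $s_j$ with $j\ne i$. Let $\Pi$ project onto the span of the other perturbations. Then $\Pi u$ is fixed, and $u-\Pi u$ is uniform on a sphere in a space of dimension $k=d-n+1$. Hence $s_i=\mu+\varsigma\zeta$, where $\mu$ is fixed, $\zeta$ has density proportional to $(1-x^2/k)_+^{(k-3)/2}$, and

$$
\varsigma=\beta\,\|u-\Pi u\|\,\|\epsilon_i-\Pi\epsilon_i\|/\sqrt k .
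$$

Because $k\ge d/2$, chi-square concentration gives $\varsigma\ge\beta/2$ except with probability $Ce^{-cn}$. Assume this bound holds.

The conditional density $\psi$ of $s_i$ is symmetric and unimodal, and it is at least $c\psi(\mu)$ within distance $\ell\le\varsigma$ of $\mu$. Integrating from $s$ towards the mode shows that

$$
\psi(s)\le\frac C\ell\int_{s-\ell}^{s+\ell}\psi(s')\,ds' .
$$

Let $W$ be the set of values of $s_i$ for which the event in the lemma holds. Then

$$
\int_W\psi\le\frac C\ell\int\psi(s')\,\big|W\cap[s'-\ell,s'+\ell]\big|\,ds' .
$$

Every point of this intersection gives the same message as $s'$, and hence the same estimate. The intersection therefore has measure at most $2\tau$. It is empty unless $s'$ places the pair in $\mathcal A^\ell$. Averaging over the conditioning proves the lemma. ∎

### D.1 Proof of Theorem 1(b)

Sort the $N-2$ values of the other pairs. Call the $k$-th one a *fence* if $jG-2\le k\le jG+1$ for some $1\le j<B$. There are at most $4B$ fences, and they are independent of $\mathbf X_i$.

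As $s_i$ moves, a label changes only when the members in positions $jG$ and $jG+1$ swap. For this, one of $X_{i\pm}$ must meet a fence or its twin. By Lemma 1, when $B\beta\ge2$,

$$
\mathbb P(\mathcal I_i^c)\le CB\ell+\mathbb P(|s_i|\le\ell)\le CB\ell .
$$

For $\tau\le1/B$, apply Lemma 4 with $\mathcal A=\mathbb R^2$ and $\ell=\sqrt{\tau/B}$. This gives

$$
\mathbb P(|h_i|\le\tau)\le C\sqrt{B\tau}+Ce^{-cn}. \tag{6}
$$

Take $\tau=1/(AB)$ with $A$ large, and average over $i$. ∎

### D.2 Proof of Theorem 2(b)

Apply (6) with $\tau=1/(n\log^2n)$. By Markov's inequality, with probability $1-O(1/\log n)$ at least half of the errors exceed this value. So $\|h\|_{(p)}\ge c/(n\log^2n)$ for every $p$.

It remains to find one large error. Define $t$, $\ell$ and a new $\tau$ by

$$
e^{t^2/(2\nu)}=\frac n{\log^2n},\qquad \ell=\frac{e^{t^2/2}}{n\log n},\qquad\tau=\frac\ell{\log n}.
$$

Then $t^2\asymp\log n$ and $\ell\le n^{-c}$. Let $\mathcal A=[t,t+1/t]^2$ if $r\ge0$, and reflect its second coordinate if $r<0$. On $\mathcal A^\ell$, the density of $\mathbf X_i$ is of order $e^{-t^2/(2\nu)}$. Both $\mathcal A$ and $\mathcal A^\ell$ therefore have probability of order $\log n/n$. By Chebyshev's inequality, at least $c\log n$ pairs lie in $\mathcal A$ with probability $1-O(1/\log n)$.

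Given $\mathbf X_i\in\mathcal A$, the event $\mathcal I_i$ can fail in two ways:

- Another pair has a value within $\ell$ of $X_{i+}$ or $X_{i-}$. By Lemma 1, this has probability at most $Cn(\ell e^{-t^2/2}+n^{-4})\le C/\log n$.
- We have $|s_i|\le\ell$. This has conditional probability at most $Ct\ell\le C/\log n$.

Together with Lemma 4, these bounds show that the expected number of pairs in $\mathcal A$ with $|h_i|\le\tau$ is at most $C$. By Markov's inequality, with probability $1-O(1/\log n)$ some pair has

$$
|h_i|>\tau\ge n^{\nu-1}\log^{-4}n .
$$

Thus $\|h\|_{(p)}\ge n^{\nu-1-1/p}\log^{-4}n$. The two lower bounds and $S\ge R$ give the claim. ∎

## E Remaining Proofs

### E.1 Proof of Corollary 1

With probability $1-Ce^{-cn}$, both (2) and $\|v\|_{(2)}\asymp R$ hold. Since $U=\Phi^\top v/n$, we then have $\|\hat U-U\|/\|U\|\asymp\|\hat v-v\|_{(2)}/R$. Any estimate of $U$ can be projected onto the row space of $\Phi$ without increasing its error, after which it has the form $\Phi^\top\hat v/n$. Apply Theorem 2 with $\gamma_2=1-|r|/2$. ∎

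### E.2 Proof of Theorem 3

Rescale so that $R=1$, and let $\Pi$ project onto the row space of $\Phi$.

**No twins.** Let $\mathbf w$ be the vector in the row space with $\Phi\mathbf w=\mathbf 1$. On (2), $\|\mathbf w\|\le5\sqrt{n/d}$. Let $u'$ be the component of $\Pi u$ orthogonal to $\mathbf w$, so that

$$
v=\Phi u'+\frac{\langle u,\mathbf w\rangle}{\|\mathbf w\|^2}\,\mathbf 1 .
$$

Adding a constant to $v$ preserves the ranking, so the message is determined by $\Phi$ and $u'$. Condition on these.

Except with probability $Ce^{-cn}$, we have $\|u'\|^2\le3/4$. Then $\langle u,\mathbf w\rangle/\|\mathbf w\|$ is a coordinate of a uniform point on a sphere of radius at least $1/2$ in $\mathbb R^{d-n+1}$. Its density is at most $C\sqrt d$. The mean of $v$ therefore has conditional density at most $C\sqrt d\,\|\mathbf w\|\le C\sqrt n$. The claim follows because $\|\hat v-v\|_{(1)}$ is at least the difference of the means.

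**Equal lengths.** The message is now determined by $\Phi$ and the direction $\xi=\Pi u/\|\Pi u\|$. Given these, $\|\Pi u\|$ has density proportional to $x^{n-1}(1-x^2)^{(d-n-2)/2}$ on $[0,1]$. The logarithm of this density has second derivative at least $-Cd$ on an interval of length $c/\sqrt d$ to the right of the mode. Hence the density is at most $C\sqrt d$.

Except with probability $Ce^{-cn}$, we have $\|\Pi u\|\le2\sqrt{n/d}$ and $\|v\|_{(1)}\ge c$. The second bound holds because the $v_i$ are independent with $\mathbb P(|v_i|\ge1/2)\ge c$. So, except with that probability, $\|\Phi\xi\|_{(1)}\ge c\sqrt{d/n}$.

This last event depends only on $\Phi$ and $\xi$. On it, $\|v\|_{(1)}=\|\Pi u\|\,\|\Phi\xi\|_{(1)}$ has conditional density at most $C\sqrt n$. The claim follows from $\|\hat v-v\|_{(1)}\ge\big|\|\hat v\|_{(1)}-\|v\|_{(1)}\big|$. ∎

### E.3 Proof of Proposition 1

Ties between members define at most $4\binom n2+n\le2n^2$ hyperplanes in the space of vectors $v$. They cut it into at most $\sum_{j\le n}\binom{2n^2}{j}\le(2en)^n$ regions, and the ranking is constant on each region.

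For the converse, take $R=1$ and condition on $\Phi$ and on any randomness used by the decoder. The projection of $u$ onto an $n$-dimensional subspace has density at most $(d/2\pi)^{n/2}$. On (2), the density of $v$ is therefore at most $C^n$. A ball of radius $\eta$ in $\|\cdot\|_{(1)}$ has volume $(2n\eta)^n/n!\le(2e\eta)^n$. A code with $2^k$ reconstructions thus succeeds with probability at most $2^k(C\eta)^n+Ce^{-cn}$. Requiring this to be at least $1/2$ gives the bound. ∎
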